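# Bounds for the Size of Product Forms of the *LDV* Factors of a Sparse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be large and $m\log m\le N\le m^2$. We construct an $m\times m$ matrix, with condition number at most 5 and at most $N$ elements in its symbolic $LU$ factorization, whose orthogonal factorization $LQ$ has no short product form. Under every ordering, a product of sparse or special lower-triangular matrices representing $L$ needs at least a constant times $m\sqrt N$ elements. The bound allows arbitrary cancellation and an error equal to a fixed inverse power of $m$. It holds for all linear schemes that apply $L$ or $Q$ in stages following the rows of the matrix, including standard Givens and Householder elimination. For these staged schemes we prove a matching upper bound when the principal minors are nonzero.

**1. Introduction.** A nonsingular $m\times m$ matrix $B$, suitably ordered, has both a triangular factorization $B=L_0U$ and an orthogonal factorization $B=LQ$. Gill, Murray and Saunders (1975) obtain the second from the first in the product form

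$$B=L_0L_1\cdots L_m\,D\,V_m\cdots V_1, \tag{1}$$

where $D$ is diagonal and each pair $L_j,V_j$ is determined by two sparse vectors. Thus $L=L_0\cdots L_mD^{1/2}$ and $Q=D^{1/2}V_m\cdots V_1$. In their Section 3.1 they report that, for linear programming bases, (1) takes hardly more storage than $L_0$ and $U$.

We ask whether a better ordering, or a better choice of factors, could turn this observation into a guarantee. It could not. If symbolic elimination of $B$ produces $N\ge m\log m$ elements, the shortest triangular product form of $L$ may need a constant times $m\sqrt N$ elements (Section 3). The ratio to the size of the $LU$ factors can therefore be of order $(m/\log m)^{1/2}$. In Section 4 we show that the bound is sharp for the staged schemes defined in Section 2. We also show that, when the principal minors are nonzero, some ordering gives (1) itself only $O(N^{3/2})$ elements.

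It is familiar that one dense column can make the *explicit* matrix $L$ dense. Product forms remove that difficulty, and Goldfarb and Scheinberg (2004) use them for this purpose. The structure of the explicit factors was determined by Hare, Johnson, Olesky and van den Driessche (1993) and by Pothen (1993). The closest work on implicit factors is that of George and Ng (1988) and Gilbert, Ng and Peyton (1997), who bound the number of nonzeros in the Householder vectors by means of separators. These results count the nonzeros in a specified representation. For arbitrary factors, the usual argument compares numbers of parameters, and cannot give more than $N$, since $B$ has at most $N$ parameters. Kumar and Volk (2019) describe the difficulty of proving lower bounds for unrestricted products of sparse matrices. We know of no earlier bound, valid for all triangular product forms, that exceeds the size of the $LU$ factors by a power of $m$.

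Our argument counts the same parameters many times. A diagonal block of a product of triangular matrices depends only on the corresponding blocks of the factors, so disjoint blocks must be paid for separately. We arrange that, in any ordering, about $m/\sqrt N$ disjoint blocks each have about $N$ degrees of freedom. Summation over blocks goes back to Nechiporuk (1966), and charging work to intervals of time is standard for on-line problems; see Pătraşcu and Demaine (2006). Demmel, Grigori, Hoemmen and Langou (2008) use a dimension count for columnwise factorization of dense matrices. The technical lemmas are collected in the Appendix.

1.1. *Notation.* Matrices are real and logarithms are natural. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $A_J$ for the rows $J$ of $A$, and $A_{JF}$ for the submatrix with rows $J$ and columns $F$. As in Gill, Murray and Saunders (1975), the *special* lower-triangular matrix $\widetilde M(p,\beta,\gamma)$ has diagonal $\gamma$ and elements $p_i\beta_j$ for $i>j$.

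Let $G$ be the smallest set of positions that contains the diagonal and the nonzeros of $B$ and satisfies

$$(i,t),(t,j)\in G,\quad t<\min(i,j)\quad\Longrightarrow\quad (i,j)\in G. \tag{2}$$

We write $\operatorname{fill}(B)=|G|$. This is the number of elements in the symbolic $LU$ factorization.

**2. Product Forms and Staged Programs.** A *triangular product form* is a product of any number of lower-triangular matrices and inverses of such matrices. A factor $M$ stored as a sparse matrix has size equal to the number of nonzeros in $M-I$. A factor stored as $\widetilde M(p,\beta,\gamma)$ has size equal to the number of $i$ with $(p_i,\beta_i,\gamma_i)\ne(0,0,1)$. The size of the product form is the sum of these sizes. The expression for $L$ given by (1) is an example, and it remains one after any sequence of the column replacements described by Gill, Murray and Saunders.

We shall use a more general notion. A *program* is a list of instructions, each forming $\alpha u+\beta v$. Here $\alpha,\beta$ are arbitrary real constants, and each of $u,v$ is zero, an input, or an earlier result. Each output is also zero, an input, or a result. The program computes a linear map $y=Ax$, and its *cost* is the number of instructions. Nothing is charged for finding the constants.

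A program with $m$ outputs is *staged*, with release times $r_j$, if it can be cut into consecutive, possibly empty, stages $1,\dots,m$ such that

(i) the input $x_j$ is not available before stage $r_j$;

(ii) the output $y_i$ is available at the end of stage $i$.

For a lower-triangular matrix $L$, let $\operatorname{cost}(L)$ be the least cost of a staged program with $r_j=j$. For any $m\times m$ matrix $A$, let $\operatorname{cost}(A;B)$ be the least cost when $r_j$ is the row of the first nonzero in column $j$ of $B$. It is infinite if no such program exists.

LEMMA 1 (PROPERTIES OF STAGED PROGRAMS).

(a) *For lower-triangular matrices,* $\operatorname{cost}(LL')\le\operatorname{cost}(L)+\operatorname{cost}(L')$.

(b) *If $L$ is nonsingular, then* $\operatorname{cost}(L^{-1})\le3\operatorname{cost}(L)$.

(c) *If $L$ has a triangular product form of size $\nu$, then* $\operatorname{cost}(L)\le6\nu$.

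(d) *Suppose that a staged program computes $A$, that $J$ is an interval, and that $r_j\in J$ for all $j\in F$. Then $A_{JF}$ has a program whose cost is at most the number of instructions in the stages $J$.*

*Proof.* For (a), interleave the stages of the two programs.

For (b), we solve $Lx=y$ one stage at a time. If stage $i$ is empty, then $y_i=x_i$, since $y_i$ depends on $x_i$. Otherwise, run the stage with $x_i=0$ to obtain an output $y_i^0$, form $x_i=(y_i-y_i^0)/l_{ii}$, and run the stage again with this value. This replaces $s_i\ge1$ instructions by $2s_i+1$.

For (c), the cost of a sparse factor is at most its size. A special factor is applied by the recurrence

$$y_i=\gamma_ix_i+p_i\sigma,\qquad \sigma\leftarrow\sigma+\beta_ix_i,$$

starting from $\sigma=0$, so its cost is at most twice its size. Now use (a) and (b).

For (d), set the inputs outside $F$ to zero. All results formed before the stages $J$ are then zero, and the later stages are not needed. □

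The quantity $\operatorname{cost}(Q;B)$ covers the usual orthogonal elimination methods. Suppose that $B$ is triangularized by orthogonal transformations, each acting on columns whose first nonzeros lie in a common row $i$. Assign such a transformation to stage $i$. The first nonzero of a column never moves upward, so a stable sort by stage interchanges only transformations of disjoint columns. Applying their transposes to $x$ in this order gives a staged program for $Qx$. A rotation contributes two instructions, and a reflection of $t$ columns at most $2t$.

**3. A Sparse Matrix with No Short Product Form.**

THEOREM 1 (LOWER BOUND). *There are absolute constants $c,C>0$ with the following property. For all sufficiently large $m$ and all $N$ with $2m\le N\le m^2$, there is an $m\times m$ matrix $B$ with nonzero diagonal elements, singular values in $[1/2,5/2]$, and $\operatorname{fill}(B)\le N$, for which the following holds. Let $P_1,P_2$ be any permutation matrices and let $P_1BP_2=LQ$. If $\hat L$ is lower triangular and $\|\hat L-L\|\le m^{-C}$, then*

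$$\operatorname{cost}(\hat L)\ \ge\ c\,\min\!\left(m,\frac N{\log N}\right)\sqrt N. \tag{3}$$

*If $\|\hat Q-Q\|\le m^{-C}$, the same lower bound holds for* $\operatorname{cost}(\hat Q;P_1BP_2)$.

By Lemma 1(c), every triangular product form of $\hat L$ has size at least one sixth of the right-hand side of (3).

We first describe the matrix. Put $c_0=120000$. Let $k$ be a large multiple of 100 and $n$ a multiple of $k$ such that

$$n\ge c_0k,\qquad n\log n\le k^2. \tag{4}$$

There are $n$ *cells* and $k$ *hubs*. The cells are divided into $k$ equal *groups*, one for each hub. The groups are divided into 100 equal *classes*. Cell $l$ has two variables $f_l,g_l$, and hub $a$ has one variable $h_a$. Given an $n\times k$ matrix $W$ with rows $w_l^T$, the two rows of cell $l$ and the row of hub $a$ are the linear forms

$$f_l\pm g_l+w_l^Th,\qquad\qquad h_a+\frac1n\sum_{l\in\text{group }a}g_l .$$

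Writing the hub rows as $h+Zg$, we obtain

$$B(W)=\begin{bmatrix}I&I&W\\ I&-I&W\\ 0&Z&I\end{bmatrix}
=\begin{bmatrix}I&I&0\\ I&-I&0\\ 0&0&I\end{bmatrix}
\begin{bmatrix}I&0&W\\ 0&I&0\\ 0&Z&I\end{bmatrix}. \tag{5}$$

The first factor has singular values $1$ and $\sqrt2$. The second differs from $I$ by a matrix of norm $\max(\|W\|,\|Z\|)$, and $\|Z\|\le1/2$. Hence the singular values of $B(W)$ lie in $[1/2,5/2]$ whenever $\|W\|\le1/2$.

Our $W$ will have at most $2c_0k^2$ nonzeros. Symbolic elimination creates new positions only in the last $k\times k$ block, so

$$\operatorname{fill}(B(W))\le5n+4c_0k^2+k^2\le5c_0k^2. \tag{6}$$

Given a set $T$ of rows, call a cell *started* if at least one of its rows is in $T$. A pair $(T,F)$ is *admissible* if the number of started cells lies in $[2n/100,\,3n/100]$ and $F$ consists of $3k$ started cells from one class. When a set of cells indexes variables, it refers to the variables $f_l$. Let $\Pi$ be the orthogonal projector onto the null space of $B(W)_T$, and define

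$$\Phi_{T,F}(W)=\Pi_{FF},\qquad \epsilon=n^{-4012}.$$

Theorem A1 provides an absolute constant $c_1>0$ and a matrix $W$, with $\|W\|\le1/2$ and at most $2c_0k^2$ nonzeros, such that

$$\|I-A^TA-\Phi_{T,F}(W)\|>36\epsilon \tag{7}$$

for every admissible pair and every $A$ that has $3k$ columns, at most $3n$ rows, norm at most 2, and a program of cost at most $c_1k^2$.

*Proof of Theorem* 1. Consider first $B(W)$ itself, with tolerance $\epsilon$. A column permutation only renames the inputs of $Q$, so let $B'=P_1B(W)=LQ$.

Read the rows of $B'$ in order until $2n/100$ cells have been started. From that point, cut off consecutive intervals of rows, each of which starts exactly $300k$ new cells. Take

$$\left\lfloor \frac n{30000k}\right\rfloor\ge\frac n{60000k} \tag{8}$$

such intervals. Let $J$ be one of them, and let $T$ consist of all rows up to the end of $J$. Some class contains a set $F$ of $3k$ cells first started in $J$. The pair $(T,F)$ is admissible.

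The columns $F$ of $B'$ vanish above $J$, and so do those of $Q=L^{-1}B'$. The rows $Q_T$ are an orthonormal basis for the row space of $B'_T$. Therefore

$$Q_{JF}=(L^{-1})_{JJ}B'_{JF},\qquad \Phi_{T,F}(W)=I-Q_{JF}^TQ_{JF}. \tag{9}$$

If $\|A-Q_{JF}\|\le12\epsilon$, then $\|A\|\le2$ and $\|A^TA-Q_{JF}^TQ_{JF}\|\le36\epsilon$. By (7), every program for such an $A$ costs more than $c_1k^2$.

Given a staged program for $\hat Q$, take $A=\hat Q_{JF}$. Lemma 1(d) shows that the stages $J$ contain more than $c_1k^2$ instructions.

For $\hat L$, we have $\|L^{-1}\|\le2$ and $\|\hat L^{-1}\|\le4$, so $\|\hat L^{-1}-L^{-1}\|\le8\epsilon$. Since $\|B'_{JF}\|\le\sqrt2$, the matrix $A=(\hat L^{-1})_{JJ}B'_{JF}$ is within $12\epsilon$ of $Q_{JF}$. Each row of $B'_{JF}$ is zero or a row of the identity, so multiplication by $B'_{JF}$ needs no instructions. By Lemma 1(d), the stages $J$ of any staged program for $\hat L^{-1}$ also contain more than $c_1k^2$ instructions.

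Summing over the intervals (8), and using Lemma 1(b), we obtain

$$\operatorname{cost}(\hat Q;B')\ge\frac{c_1nk}{60000},\qquad \operatorname{cost}(\hat L)\ge\frac{c_1nk}{180000}. \tag{10}$$

Now let $m$ and $N$ be given. Choose $k$ to be the largest multiple of 100 not exceeding $\sqrt N/(10c_0)$. Choose $n$ to be the largest multiple of $k$ not exceeding $\min(m/3,\ k^2/(2\log k))$. For large $m$ this minimum is at least $c_0k$, so (4) holds. Moreover, $nk$ is at least a constant times $\min(m,N/\log N)\sqrt N$.

Let $B$ be the direct sum of $B(W)$ and the identity of order $m-2n-k$. By (6), $\operatorname{fill}(B)\le5c_0k^2+m\le N$. Under any ordering, the factors of $B$ contain as submatrices the factors of the induced ordering of $B(W)$. A staged program restricts to these submatrices if we set the extra inputs to zero, ignore the extra outputs, and merge stages. Since $m^{-4012}\le\epsilon$, the theorem follows from (10) with $C=4012$. □

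3.1. *Stability and Scope.* The sparse $LU$ factorization of the example is not obtained at the expense of stability. Indeed,

$$B(W)=\begin{bmatrix}I&0&0\\ I&I&0\\ 0&-Z/2&I\end{bmatrix}\begin{bmatrix}I&I&W\\ 0&-2I&0\\ 0&0&I\end{bmatrix},$$

so no multiplier exceeds 1, and no element of $U$ exceeds 2, in modulus.

The theorem is asymptotic, and its constants are far outside the practical range. It does not conflict with observations on linear programs. It also makes no assertion about programs that are not staged, or about approximations of low accuracy.

**4. An Ordering That Attains the Bound.** Lemma A4 shows that small fill always permits a shallow nesting of bumps and spikes, in the sense of Hellerman and Rarick (1971). This gives the following converse.

THEOREM 2 (UPPER BOUND). *Let $B$ be an $m\times m$ matrix with nonzero principal minors and $\operatorname{fill}(B)\le N\le m^2$. There is a permutation matrix $P$, depending only on the pattern of $B$, such that $PBP^T$ has a factorization $LQ$ with*

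$$\operatorname{cost}(L)\le23m\sqrt N,\qquad \operatorname{cost}(Q;PBP^T)\le15m\sqrt N.$$

*In this ordering the product form* (1), *computed without interchanges, requires at most $22N^{3/2}$ stored values.*

*Proof.* Order $B$ as in Lemma A4. We obtain intervals $J_j=[a_j,j]$ such that

(i) column $j$ of $B$ vanishes above row $a_j$;

(ii) $i\in J_j$ implies $J_i\subseteq J_j$;

(iii) each index lies in at most $7\sqrt N$ of the intervals.

In particular, $\mu=\sum_j|J_j|\le7m\sqrt N$.

Write $B=L_0U$ with $L_0$ unit lower triangular. By (i), column $j$ of $U=L_0^{-1}B$ is supported in $J_j$. By (ii), the coordinate subspace of $J_j$ is invariant under $U$. Hence column $j$ of $U^{-1}$ is also supported in $J_j$.

Apply the method of Gill, Murray and Saunders (1975, Section 3) to the columns of $U$ from left to right. Step $j$ computes $p=(L_1\cdots L_{j-1})^{-1}Ue_j$ and a vector $\beta$. By induction, $p$ is supported in $J_j$ and $p_j=u_{jj}\ne0$. Their recurrences make $\beta$ vanish wherever $p$ does. Thus the unit special matrix $L_j$ formed from $p,\beta$ is the identity outside $J_j\times J_j$, and $\operatorname{cost}(L_j)\le2|J_j|$.

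By their formula (6), multiplication of $x$ by $V_j$ is the following process:

$$\begin{aligned}
&\sigma\leftarrow x_j;\\
&\text{for } i<j \text{ with } p_i\ne0, \text{ in increasing order:}\quad \sigma\leftarrow\sigma-p_ix_i,\quad x_i\leftarrow x_i+\beta_i\sigma;\\
&x_j\leftarrow\beta_j\sigma.
\end{aligned}$$

Give each $V_j$ its own accumulator $\sigma$. Place its instructions for index $i$ in stage $i$, and its last instruction in stage $j$. Within a stage, take the factors in increasing order of $j$.

Coordinate $i$ is then changed only in stage $i$, by the factors in their proper order. The initial value of the $j$th accumulator is the original input $x_j$, since $V_1,\dots,V_{j-1}$ leave it unchanged. That input is first needed at the first nonzero of $p$, which is in the same row as the first nonzero of $Be_j$. The program is therefore staged. After scaling by $D^{1/2}$, we have

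$$\operatorname{cost}(Q;B)\le2\mu+m\le15m\sqrt N.$$

To apply $L_0=BU^{-1}$, maintain the vector $z=\sum_{t\le i}x_tU^{-1}e_t$ at stage $i$. Since $L_0$ is lower triangular, $(L_0x)_i=(Bz)_i$. This gives $\operatorname{cost}(L_0)\le\mu+N$, and by Lemma 1(a),

$$\operatorname{cost}(L)\le3\mu+N+m\le23m\sqrt N.$$

Finally, column $j$ of $L_0$ is a combination of the columns $J_j$ of $B$. By (iii), $L_0$ has at most $7N^{3/2}$ nonzeros. The vectors $p,\beta$ and the matrix $D$ add at most $2\mu+m\le15N^{3/2}$ values. □

4.1. *Comparison of the Bounds.* Let $B$ be any nonsingular matrix with nonzero diagonal elements. For all small $t\ne0$, the matrix $B+tI$ has the same pattern and nonzero principal minors. The factors with positive diagonal in $L$ are continuous in $t$. Hence the bounds of Theorem 2 hold for arbitrarily accurate approximations to the factors of $PBP^T$.

Consider the worst such $B$ with fill at most $N$, its best ordering, and the tolerance $m^{-C}$. The two theorems give the following conclusions.

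(a) For $m\log m\le N\le m^2$, the staged cost of either factor is of order exactly $m\sqrt N$.

(b) If $m$ is unrestricted, the size of the shortest triangular product form lies between constant multiples of $N^{3/2}/\log N$ and $N^{3/2}$. In this worst-case sense, no choice of triangular factors improves on (1), suitably ordered, by more than a logarithmic factor.

We have not removed the logarithm in (b), and we make no claim about the numerical stability of the ordering in Theorem 2.

**Appendix.** Lemmas A1–A3 lead to Theorem A1, which supplies the matrix $W$ of Section 3. Lemma A4 supplies the ordering of Section 4. Until Lemma A4 we assume (4), take $k$ sufficiently large, and put

$$\kappa=k/100,\qquad \delta=c_0k^2/n,\qquad\text{so that}\qquad 1600\log n\le\delta\le k.$$

For a linear map $A$ between Euclidean spaces, let $\operatorname{rk}_\rho A$ be the number of singular values that are at least $\rho$. Equivalently, it is the largest dimension of a subspace on which $\|Ax\|\ge\rho\|x\|$. It is unchanged by transposition and does not increase when rows or columns are deleted. Intersecting subspaces gives

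$$\operatorname{rk}_{\rho\rho'}(AA')\ge\operatorname{rk}_\rho A+\operatorname{rk}_{\rho'}A'-q,\qquad \operatorname{rk}_\rho(A+E)\ge\operatorname{rk}_\rho A-\operatorname{rank}E, \tag{A1}$$

where $q$ is the dimension of the domain of $A$. Spaces of matrices carry the Frobenius norm.

LEMMA A1. *There are a set $\Gamma$ of at most $2c_0k^2$ positions in an $n\times k$ matrix, and a matrix $W_0$ supported on $\Gamma$ with $\|W_0\|\le1/4$, such that*

(a) *for each set $X$ of $\kappa$ columns, fewer than $k$ rows have fewer than $\delta/200$ positions of $\Gamma$ in $X$;*

(b) *for each set $R$ of $3k$ rows,* $\operatorname{rk}_{n^{-602}}(W_0)_R\ge k-2\kappa$.

*Proof.* Include each position in $\Gamma$ independently with probability $\delta/k$. A given row has on average $\delta/100$ positions in $X$. By Chernoff's inequality, it has fewer than half this number with probability at most $e^{-\delta/800}\le n^{-2}$. Thus (a) fails with probability at most $2^kn^kn^{-2k}<1/2$. Also $|\Gamma|>2n\delta=2c_0k^2$ with probability at most $1/2$. Fix a $\Gamma$ for which neither event occurs.

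Let $W_1$ have independent standard normal elements on $\Gamma$ and zeros elsewhere. For a fixed $R$, expose rows of $(W_1)_R$ one at a time. Accept a row if its distance from the span $\mathcal V$ of the previously accepted rows is at least $n^{-5}$. Stop after $k-\kappa$ acceptances or $2k$ trials.

The next row is chosen as follows. Before we stop,

$$\sum_{b=1}^k\operatorname{dist}(e_b,\mathcal V)^2=k-\dim\mathcal V\ge\kappa+1,$$

so at least $\kappa$ indices $b$ satisfy $\operatorname{dist}(e_b,\mathcal V)^2\ge1/k$. More than $k$ rows of $R$ are unexposed. By (a), one of them has a position at such an index $b$, and we expose that row.

Let $v$ be the unit vector along the component of $e_b$ orthogonal to $\mathcal V$. Then $v_b\ge k^{-1/2}$, so the inner product of the new row with $v$ is normal with variance at least $1/k$. The conditional probability of rejection is at most $n^{-5}\sqrt k\le n^{-4}$.

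If fewer than $k-\kappa$ rows are accepted, at least $k$ of the $2k$ trials are rejections. This has probability at most $4^kn^{-4k}$. There are at most $n^{3k}$ sets $R$, and $\|W_1\|_F>n$ has probability at most $k/n$. We may therefore fix $W_1$ with $\|W_1\|\le n$ so that every $R$ yields $k-\kappa$ accepted rows.

The product of the singular values of these rows equals the product of the successive distances, and so is at least $n^{-5k}$. If $\kappa$ of the singular values were below $n^{-600}$, the product would be less than $n^{-600\kappa}n^k=n^{-5k}$. Hence $\operatorname{rk}_{n^{-600}}(W_1)_R\ge k-2\kappa$. Take $W_0=W_1/(4n)$. □

LEMMA A2. *Let $(T,F)$ be admissible, and let $\mathcal L$ be the derivative of $\Phi_{T,F}$ at $W_0$, acting on matrices $\Theta$ supported on $\Gamma$. With $\rho=n^{-2000}$,*

$$\operatorname{rk}_\rho\mathcal L\ge k^2/4.$$

*Proof.* We factorize $\mathcal L$ and then estimate the factors.

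(i) *A formula for the derivative.* Put $M=B(W_0)_T$ and $M^+=M^T(MM^T)^{-1}$, so that $\Pi=I-M^+M$. Let $E_f,E_h$ be the columns of the identity belonging to $f,h$. By (5),

$$B(W_0+\Theta)_T=M+ME_f\Theta E_h^T.$$

The derivative of $\Pi$ in a direction $\dot M$ is $-(K+K^T)$ with $K=M^+\dot M\Pi$. In our case $K=(I-\Pi)E_f\Theta E_h^T\Pi$.

Let $\Lambda$ be the set of started cells outside the class of $F$. Then $|\Lambda|\ge n/100$. If $\Theta$ is supported on the rows $\Lambda$, we obtain

$$\mathcal L\Theta=\Pi_{F\Lambda}\Theta_\Lambda\Pi_{hF}+(\Pi_{F\Lambda}\Theta_\Lambda\Pi_{hF})^T.$$

Decompose the null space of $M$ orthogonally as $\mathcal K_0\oplus\mathcal K_1$, where $\mathcal K_0$ consists of the null vectors with $h=0$. When $h=0$, each equation involves only one group. The projector onto $\mathcal K_0$ therefore has zero hub rows and no elements joining different groups.

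The map $z\mapsto h$ is injective on $\mathcal K_1$, so $\dim\mathcal K_1\le k$. Let $S$ consist of an orthonormal basis of $\mathcal K_1$, padded with zero columns to $k$ columns. Write $Y=E_f^TS$ and $H=E_h^TS$. Then $\Pi_{F\Lambda}=Y_FY_\Lambda^T$ and $\Pi_{hF}=HY_F^T$, so

$$\mathcal L\Theta=Y_F\left(Y_\Lambda^T\Theta_\Lambda H+H^T\Theta_\Lambda^TY_\Lambda\right)Y_F^T. \tag{A2}$$

(ii) *The matrix $H$.* At most $3\kappa$ groups consist entirely of started cells. Let $h$ vanish on their hubs. In each remaining group $a$, fix an unstarted cell $l$ and put $g_l=-nh_a$. Set the other elements of $g$ to zero, and put $f=-W_0h$.

The vector $z=(f,g,h)$ satisfies $Mz=0$ and $\|z\|\le2n\|h\|$. Thus $u=S^Tz$ depends linearly on $h$, with $Hu=h$ and $\|u\|\le2n\|h\|$. It follows that

$$\operatorname{rk}_{1/(2n)}H\ge k-3\kappa. \tag{A3}$$

(iii) *The matrix $Y$.* Let $z=(f,g,h)\in\mathcal K_1$. If both rows of cell $l$ are in $T$, then $f_l=-w_l^Th$, where $w_l^T$ is now a row of $W_0$.

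Suppose instead that just one row is in $T$, and let $\sigma_l=\pm1$ be its sign. For two such cells $l,l'$ in one group, the vector

$$(e_{g_l}-\sigma_le_{f_l})-(e_{g_{l'}}-\sigma_{l'}e_{f_{l'}})$$

belongs to $\mathcal K_0$ and is therefore orthogonal to $z$. Hence $g_l-\sigma_lf_l$ is the same linear function $\lambda_a(z)$ for all such cells in group $a$. The equation $f_l+\sigma_lg_l+w_l^Th=0$ now gives

$$f_l=-\tfrac12w_l^Th-\tfrac12\sigma_l\lambda_a(z).$$

Let $R$ be any set of $3k$ started cells in one class. A class has $\kappa$ groups, so

$$Y_R=-\Delta(W_0)_RH+E,$$

where $\Delta$ is diagonal with elements $1$ or $1/2$, and $\operatorname{rank}E\le\kappa$. From Lemma A1(b), (A1) and (A3),

$$\operatorname{rk}_{n^{-604}}Y_R\ge k-6\kappa. \tag{A4}$$

(iv) *The available positions.* Call a hub $b$ *rich* if $(l,b)\in\Gamma$ for at least $300k$ cells $l\in\Lambda$. Suppose that some set $X$ of $\kappa$ hubs contained no rich hub. Then $\Gamma$ would have fewer than $300k\kappa=3k^2$ positions in $\Lambda\times X$. But Lemma A1(a) gives at least

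$$\left(\frac n{100}-k\right)\frac\delta{200}\ge\frac{n\delta}{40000}=3k^2.$$

Hence at least $k-\kappa$ hubs are rich. For each rich $b$, choose a set $R_b\subseteq\Lambda$ of $3k$ cells from one class with $R_b\times\{b\}\subseteq\Gamma$. Restrict $\Theta$ to these positions.

(v) *The composition.* The map $\Theta\mapsto Y_\Lambda^T\Theta_\Lambda$ is now the direct sum of the maps $Y_{R_b}^T$. Thus (A2) is the composition of four maps, for which (A3) and (A4) give the following bounds.

| Map | Threshold | Singular values at or above the threshold |
|---|---|---|
| $\Theta\mapsto Y_\Lambda^T\Theta_\Lambda$ | $n^{-604}$ | $\ge(k-\kappa)(k-6\kappa)\ge0.93k^2$ |
| $X\mapsto XH$ | $n^{-2}$ | $\ge k(k-3\kappa)=0.97k^2$ |
| $X\mapsto X+X^T$ | $1$ | $\ge0.5k^2$ |
| $X\mapsto Y_FXY_F^T$ | $n^{-1208}$ | $\ge(k-6\kappa)^2\ge0.88k^2$ |

The three intermediate spaces have dimension $k^2$. By (A1), the composition has at least $(0.93+0.97+0.5+0.88-3)k^2=0.28k^2$ singular values of size $n^{-1814}$ or more. □

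We use the following form of a theorem of Warren (1968); see Alon (1995). If $q\ge\nu$, then $q$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edq/\nu)^\nu$ sign patterns in $\{-,0,+\}^q$.

LEMMA A3. *There is an absolute constant $C_1\ge1$ with the following property. Let $3n\le s\le n^2$ and $\epsilon=n^{-4012}$. Consider the $3n\times3k$ matrices of norm at most 2 that have programs of cost at most $s$. There is a subset $\mathcal A$ of at most $n^{C_1s}$ of them such that each one is within $\epsilon$, elementwise, of a member of $\mathcal A$.*

*Proof.* Pad each program to $s$ instructions. There are at most $2s$ choices for each of its $2s$ operands and $3n$ outputs, and so at most $(2s)^{3s}$ choices in all. Once these are fixed, the matrix elements $a_{ij}$ are polynomials of degree at most $s$ in the $2s$ constants.

Apply Warren's theorem to the polynomials $a_{ij}-t\epsilon$, for integers $|t|\le3/\epsilon$. Their number $q$ satisfies $2s\le q\le21n^2/\epsilon$, so there are at most $(4eq)^{2s}$ sign patterns. Two matrices of norm at most 2 with the same sign pattern differ by at most $\epsilon$ in each element. Choose one such matrix for each pattern that has one. The total is at most $(2s)^{3s}(4eq)^{2s}\le n^{C_1s}$. □

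THEOREM A1 (ONE MATRIX FOR ALL ADMISSIBLE PAIRS). *Let $c_1=1/(4C_1)$. There is a matrix $W$ supported on $\Gamma$, with $\|W\|\le1/2$, such that* (7) *holds for every admissible pair and every $A$ that has $3k$ columns, at most $3n$ rows, norm at most 2, and a program of cost at most $c_1k^2$.*

*Proof.* Put $s=\lfloor c_1k^2\rfloor$. By (4), $3n\le s\le n^2$ for large $k$. Let $\mathcal A$ be given by Lemma A3. Put $\eta=\rho n^{-6}$, so that $\epsilon=\eta^2$, and let

$$W=W_0+\eta\Theta,$$

where $\Theta$ has independent standard normal elements on $\Gamma$.

With probability at least $1-k/n$ we have $\|\Theta\|_F\le n$. In that case $\|W\|\le1/2$. Along the segment from $W_0$ to $W$, the matrix $M=B(\cdot)_T$ is affine and has singular values in $[1/2,5/2]$. Differentiating $M^T(MM^T)^{-1}M$ twice therefore gives

$$\|\Phi_{T,F}(W)-\Phi_{T,F}(W_0)-\eta\mathcal L\Theta\|\le C_2n^2\eta^2,$$

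with $C_2$ absolute.

Suppose that $\|\Theta\|_F\le n$ and that (7) fails for some $(T,F)$ and $A$. Pad $A$ with zero rows, and choose $A'\in\mathcal A$ within $\epsilon$ of it elementwise. Then $\|A-A'\|\le3n\epsilon$, so $\|A^TA-A'^TA'\|\le12n\epsilon$. The matrix

$$X_0=\eta^{-1}\left(I-A'^TA'-\Phi_{T,F}(W_0)\right)$$

depends only on $(T,F,A')$, and for large $n$,

$$\|\mathcal L\Theta-X_0\|_F\le\sqrt{3k}\,(36+12n+C_2n^2)\,\eta\le\rho n^{-2}. \tag{A5}$$

Fix $(T,F,A')$, and express $\Theta$ in a basis of right singular vectors of $\mathcal L$. By Lemma A2, (A5) confines at least $k^2/4$ independent standard normal coordinates to fixed intervals of length at most $2n^{-2}$. Its probability is therefore at most $n^{-k^2/2}$.

There are at most $2^{3n}2^n$ pairs $(T,F)$ and at most $n^{k^2/4}$ matrices $A'$. The probability that $W$ lacks the required properties is thus at most

$$k/n+16^n\,n^{-k^2/4}.$$

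By (4), this is less than 1 for large $k$. □

The last lemma is an unsymmetric form of the principle that small fill forces small separators (Lipton, Rose and Tarjan (1979)). It draws on the treatment of unsymmetric elimination by Eisenstat and Liu (2005) and Hunter and Kreutzer (2008), and on the recursive use of directed separators as in Gruber (2012).

LEMMA A4 (NESTED BUMPS). *If $\operatorname{fill}(B)\le N$, there are a symmetric permutation of $B$ and intervals $J_j=[a_j,j]$ with the properties* (i)–(iii) *stated in the proof of Theorem* 2.

*Proof.* Regard the set $G$ of (2) as a directed graph with arcs $i\to j$. Give vertex $v$ the weight $|\{j\ge v:(v,j)\in G\}|$. Each weight is at least 1, and the total is at most $N$. Inequalities between vertices refer to the original numbering.

We claim that any nonempty vertex set $X$ of weight $\omega$ has a subset $S$, with $|S|\le2\sqrt\omega$, such that every strong component of $X\setminus S$ has weight at most $\omega/2$.

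First put into $S$ all vertices of $X$ of weight greater than $\sqrt\omega$. There are at most $\sqrt\omega$ of them. Let $X'$ be the remainder. If the claim is not yet satisfied, let $v$ be the least vertex such that $X'\cap[1,v]$ has a strong component of weight greater than $\omega/2$. This component contains $v$. It is therefore contained in the set $R$ of vertices reachable from $v$ within $X'\cap[1,v]$.

Suppose that an arc leads from $R$ to $j\in X'\setminus R$. Then $j>v$, and there is a simple path from $v$ to $j$ whose interior vertices are less than $v$. Repeatedly removing the least interior vertex by (2) shows that $(v,j)\in G$.

Add to $S$ all $j\in X'$ with $j\ge v$ and $(v,j)\in G$. These include $v$ and number at most $\sqrt\omega$. No arc of $X\setminus S$ now leaves $R\setminus\{v\}$. A strong component inside this set has weight at most $\omega/2$, by the choice of $v$. Any other strong component avoids $R$, and so has weight less than $\omega/2$. This proves the claim.

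We now order $X$ recursively, with $7\sqrt\omega$ as the bound in (iii). Arrange the strong components of $X\setminus S$ in block lower-triangular order, and order each one recursively, keeping its intervals. Place $S$ last. For $j\in S$, let $J_j$ begin at the first position of $X$.

Properties (i) and (ii) hold for the submatrix on $X$ by construction. Each index lies in at most

$$7\sqrt{\omega/2}+2\sqrt\omega\le7\sqrt\omega$$

intervals. Taking $X$ to be the whole vertex set proves the lemma. □
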